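# An elementary proof of the coverage theorem for small nonparametric tolerance regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the smallest ellipsoid, axis-parallel hyperrectangle or planar convex set that contains a prescribed fraction of a random sample. Assume that the density is positive on a connected open set and zero elsewhere, that it is bounded in the convex case, and that the population minimum volume set exists and is unique. A theorem of Di Bucchianico, Einmahl and Mushkudiani states that the coverage of this region is asymptotically normal, and that the region is asymptotically correct for guaranteed coverage and for mean coverage. We give a short proof under the same assumptions. It uses no Donsker theorem, entropy estimate or exponential inequality. A variance bound and one linear inequality for a best constant take their place. All three conclusions follow from a single approximation in mean.

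*Key words and phrases.* Tolerance region, minimum volume set, asymptotic normality, Efron–Stein inequality, convex set.

*AMS 2020 subject classification.* 62G15, 62G20, 60F05, 52A22.

## 1 Introduction

A tolerance region is meant to capture a given proportion of an unknown distribution. For the intervals of Wilks (1941), whose endpoints are order statistics of fixed ranks, the captured proportion has a beta distribution. Smaller regions are obtained by minimizing the volume over all sets of a given shape that contain enough observations. The same data then locate the region and calibrate it, and one has to show that this does not affect the coverage at the scale $n^{-1/2}$.

For ellipsoids, hyperrectangles and planar convex sets, this is the main result (Theorem 4) of Di Bucchianico, Einmahl and Mushkudiani (2000). We refer to this report as DEM; a journal version appeared in 2001. Their proof, the only one we know, has four parts:

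- the Donsker theorems of Dudley (1978) and Bolthausen (1978), with an almost sure representation;
- consistency, through the generalized quantile functions of Einmahl and Mason (1992);
- uniqueness of the empirical region, based on Davies (1992), and a count of the observations in it;
- the exponential inequalities of Alexander (1984), for the mean coverage.

Related results on consistency and rates for minimum volume sets are in Polonik (1997) and Scott and Nowak (2006). One can shorten the proof by quoting maximal inequalities (van der Vaart and Wellner (1996), Section 2.14), but the work then lies in the chaining arguments and entropy estimates behind them. The recent treatment of planar convex sets by Eden, Glinskih and Raskhodnikova (2025) also uses brackets at many scales and Bernstein's inequality.

We prove the theorem without quoting any result on empirical processes. The main step bounds the expected supremum of the empirical process inside a set $D$ by a constant times a suitable size of $D$. We split the indexing class into $N$ subclasses, within each of which the sets differ only on a smaller part of $D$. The best constant $K_n$ then satisfies
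$$K_n\le 1+\sqrt N+\theta K_n,\qquad \theta<1,$$
so it is bounded in $n$. Since the value of $N$ is irrelevant, very crude geometry suffices, and for convex sets we obtain $N$ from compactness. A second simplification is that any shrunken copy of the empirical region contains too few observations. This remark replaces both the uniqueness of the region and the count of its points. Apart from the binomial central limit theorem, we quote only three classical facts, all stated in Section 2.

Several ingredients are borrowed. The compactness argument in Lemma 4.2 follows the outline of Lemma 5.2 of DEM. The splitting of the ellipsoids adapts the proof of the same-type lemma of Bárány and Valtr (1998). Recursive splittings of this kind are familiar from range searching (Yao and Yao (1985)). Cutting a convex curve by length and direction is classical, see Dudley (1974), and multiscale decompositions of convex sets occur in discrepancy theory (Beck (1988)). Compactness was used for uniform laws over convex sets by Ranga Rao (1962). Bounding a best constant in terms of itself is a standard device of analysis, which here does the work of chaining.

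Section 2 fixes the notation and collects the tools. The results are stated in Section 3 and proved in Section 4.

## 2 Preliminaries

Let $X_1,X_2,\dots$ be independent random vectors in $\mathbb R^k$ with common distribution $P$ and Lebesgue density $f$. Write $P_n$ for the empirical distribution, $\alpha_n=\sqrt n(P_n-P)$, and $V$ for volume. For a class $\mathcal A$ of Borel sets and a bounded Borel set $D$, put
$$M_n(D)=\sup_{A\in\mathcal A}|\alpha_n(A\cap D)|.$$
Except in Theorem 1, $\mathcal A$ is the class of all compact

(a) ellipsoids,

(b) axis-parallel hyperrectangles, or

(c) convex sets (for $k=2$)

with non-empty interior. For $A\in\mathcal A$ and $\lambda>0$, let $A^\lambda\in\mathcal A$ be the dilation of $A$ by the factor $\lambda$ about its centroid.

Fix $t_0\in(0,1)$ and $C\in\mathbb R$, set $p_n=t_0+C/\sqrt n$, and take $n$ so large that $k+1\le np_n\le n$. A *minimizer* is a set of least volume among the $A\in\mathcal A$ with $P_n(A)\ge p_n$. Minimizers exist almost surely. Indeed, no $k+1$ observations lie in a hyperplane, so each of the finitely many sets of $\lceil np_n\rceil$ observations has a smallest enclosing member of $\mathcal A$. Let $A_n=A_{n,t_0,C}$ be any measurably chosen minimizer, and set
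$$T_n=\sqrt n\,(p_n-P(A_n))=\sqrt n\,(t_0-P(A_n))+C.$$

We use the following three facts.

*Efron–Stein inequality* (Efron and Stein (1981), Steele (1986)). Let $W$ be a bounded measurable function of $X_1,\dots,X_n$, and let $W^{(i)}$ be its value when $X_i$ is replaced by an independent copy $X_i'$. Then $\operatorname{Var}W\le\frac12\sum_{i=1}^n\mathbb E(W-W^{(i)})^2$.

*Blaschke's selection theorem* (Webster (1994), Theorem 2.7.10). The non-empty compact convex subsets of a compact set in $\mathbb R^k$ form a compact space in the Hausdorff metric.

*Ham sandwich theorem* (Stone and Tukey (1942)). Let $\mathcal Q$ be the space of polynomials of degree at most two on $\mathbb R^k$, and let $d=\dim\mathcal Q$. For any $d-1$ finite absolutely continuous measures there is a non-zero $q\in\mathcal Q$ such that $\{q>0\}$ and $\{q<0\}$ each carry half of every one of them.

Neighbourhoods and limits of convex sets refer to the Hausdorff metric on the non-empty compact convex sets. If $A$ is such a set and $G\supset\partial A$ is open, then
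$$A'\triangle A\subset G\quad\text{for all }A'\text{ in a neighbourhood of }A.\tag{1}$$
To see this, let $\delta$ be the distance between $A'$ and $A$. A point of $A'\setminus A$ is within $\delta$ of $\partial A$. A point of $A\setminus A'$, when moved by $\delta$ directly away from its nearest point in $A'$, ends up farther than $\delta$ from $A'$ and hence outside $A$. So it too is within $\delta$ of $\partial A$, and (1) follows. As $\partial A$ is a null set, (1) shows that $V$ and $P$ are continuous at $A$.

Finally, take a countable dense subclass of $\mathcal A$. Approximating $A^\lambda$ with $\lambda\downarrow1$, we see from (1) that the indicator of every $A\in\mathcal A$ is a pointwise limit of indicators from this subclass. Hence $M_n(D)$ is unchanged when $\mathcal A$ is replaced by the subclass.

## 3 Main results

We start with a general bound, in which $s(D)$ should be read as the size of $D$.

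**Theorem 1** *Let $\mathcal A$ be a countable class of Borel sets, and let $s$ be a function from the bounded Borel sets to $[0,\infty)$. Suppose that there are $N\in\mathbb N$ and $\theta\in(0,1)$ such that, for every bounded Borel set $D$:*

*S1) $P(D)\le s(D)^2$.*

*S2) If $s(D)>0$, then $\mathcal A$ is a union of at most $N$ subclasses with the following property. For each subclass there are finitely many disjoint Borel sets $D_j\subset D$, with $\sum_j s(D_j)\le\theta s(D)$, such that all its members have the same intersection with $D\setminus\bigcup_jD_j$.*

*Then, for all $n$ and all bounded Borel sets $D$,*
$$\mathbb EM_n(D)\le\frac{1+\sqrt N}{1-\theta}\,s(D)\qquad\text{and}\qquad\operatorname{Var}M_n(D)\le P(D).$$

The next theorem concerns the three classes of Section 2. Its statements (3), (4) and (5) contain Theorem 4 of DEM.

**Theorem 2** *Let $\mathcal A$ be one of the classes (a), (b), (c). Assume that $f$ is positive on a connected open set $S$ and zero outside $S$, and in case (c) that $f$ is bounded. Assume that among the $A\in\mathcal A$ with $P(A)=t_0$ there is exactly one set $A_{t_0}$ of least volume. Then, for every $C\in\mathbb R$, as $n\to\infty$,*
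$$\mathbb E\,|T_n-\alpha_n(A_{t_0})|\to0.\tag{2}$$
*Consequently, with $Z$ standard normal,*
$$\sqrt n\,(t_0-P(A_{n,t_0,C}))+C\xrightarrow{d}Z\sqrt{t_0(1-t_0)}.\tag{3}$$
*If $\alpha\in(0,1)$ and $C$ is the $(1-\alpha)$-quantile of this limit, then*
$$\mathbb P\{P(A_{n,t_0,C})\ge t_0\}\to1-\alpha.\tag{4}$$
*For every $C$, and in particular for $C=0$,*
$$\mathbb EP(A_{n,t_0,C})=t_0+\frac C{\sqrt n}+o\Big(\frac1{\sqrt n}\Big).\tag{5}$$

**Remark 1** DEM minimize over the closed sets of the given shape whose probability lies strictly between 0 and 1. This makes no difference. Such sets belong to $\mathcal A$ when their volume is finite. Lemma 4.2, applied to $\mathcal U=\{A\in\mathcal A:0<P(A)<1\}$, therefore shows that the two problems have the same minimizers outside an event of probability $O(1/n)$. Changing $A_n$ on such an event changes $T_n$ by $O(n^{-1/2})$ in mean.

**Remark 2** Theorems 1–3 of DEM concern abstract classes and are not used here. They assume the Donsker property, consistency of $A_n$, and $P_n(A_n)=p_n+o(n^{-1/2})$. Under these assumptions, asymptotic equicontinuity immediately gives $T_n=\alpha_n(A_n)+o(1)=\alpha_n(A_{t_0})+o_{\mathbb P}(1)$. This yields (3) and (4), and also (5) if $T_n$ is uniformly integrable.

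**Remark 3** The report obtains (5) from uniform integrability of $\sup_{A\in\mathcal A}|\alpha_n(A)|$. We avoid this route, because in case (c) a bounded density does not keep this supremum bounded.

For an example, mix the standard normal law with uniform laws of weights $c/j^2$ on disjoint centred annuli of area 1, with radii $r_j'<r_j$. Let $n=2^j$. The observations in the disc $B_j$ of radius $r_j$ lie in a convex polygon $H\subset B_j$ with at most $n+3$ vertices. Seen from the origin, each point of $H$ in the $j$-th annulus is within the angle $\arccos(r_j'/r_j)$ of a vertex. If $r_j$ grows fast enough, $H$ therefore misses half of that annulus, and $\alpha_n(H)-\alpha_n(B_j)\ge c\sqrt n/(2j^2)\to\infty$.

## 4 Proofs

**Proof of Theorem 1** Let $W$ be the supremum of $|\alpha_n(A\cap D)|$ over any non-empty subclass of $\mathcal A$. Replacing $X_i$ by $X_i'$ changes $W$ by at most $n^{-1/2}$, and does not change it unless $X_i$ or $X_i'$ lies in $D$. The Efron–Stein inequality gives
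$$\operatorname{Var}W\le P(D),\tag{6}$$
which includes the second assertion.

Fix $n$, and let $K_n\ge0$ be the least constant such that $\mathbb EM_n(D)\le K_ns(D)$ for all bounded Borel sets $D$. It is finite, since $M_n(D)\le\sqrt n(P_n(D)+P(D))$ and $P(D)\le\sqrt{P(D)}\le s(D)$.

Let $s(D)>0$, and let $W_1,W_2,\dots$ be the suprema of $|\alpha_n(A\cap D)|$ over the non-empty subclasses in S2). For the $i$-th subclass, with its sets $D_j$ and common intersection $H\subset D$, we have $W_i\le|\alpha_n(H)|+\sum_jM_n(D_j)$. Hence
$$\mathbb EW_i\le\sqrt{P(H)}+K_n\sum_js(D_j)\le(1+\theta K_n)\,s(D).$$
Moreover,
$$M_n(D)=\max_iW_i\le\max_i\mathbb EW_i+\Big(\sum_i(W_i-\mathbb EW_i)^2\Big)^{1/2}.$$
By (6) and S1), the last term has mean at most $\sqrt N\,s(D)$. Thus $K_n\le1+\sqrt N+\theta K_n$, which gives the first assertion. □

Two lemmas prepare the proof of Theorem 2. The first applies Theorem 1 to our classes, and the second locates the minimizers.

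**Lemma 4.1** *In cases (a) and (b), and in case (c) if $f$ is bounded, the following hold.*

*(i) For every bounded Borel set $D$, $\sup_n\mathbb EM_n(D)^2<\infty$.*

*(ii) For every $A\in\mathcal A$ and $\varepsilon>0$ there is a bounded open $G\supset\partial A$ with $\sup_n\mathbb EM_n(G)\le\varepsilon$.*

**Proof** We verify S1) and S2). They pass to the countable subclass of Section 2, so Theorem 1 applies and gives (i). In cases (a) and (b) we take $s(D)=\sqrt{P(D)}$. Then S1) is trivial, and (ii) follows from Theorem 1 because $P(\partial A)=0$.

*Case (a).* Let $P(D)>0$. We construct Borel sets $Y_1,\dots,Y_d\subset D$ and polynomials $q_\sigma\in\mathcal Q$, for $\sigma\in\{-1,1\}^d$, such that for all $i$ and $\sigma$
$$P(Y_i)\ge2^{-2^d}P(D)\qquad\text{and}\qquad\sigma_iq_\sigma>0\ \text{ on }Y_i.\tag{7}$$
Start with $Y_1=\dots=Y_d=D$, and treat the $2^d$ sign vectors in turn. Given $\sigma$, use the ham sandwich theorem to choose $q_\sigma\ne0$ that bisects $P$ on each of $Y_1,\dots,Y_{d-1}$. Its zero set is null, so after a change of sign, if necessary, $\sigma_dq_\sigma>0$ on at least half of the mass of $Y_d$. Now replace each $Y_i$ by $Y_i\cap\{\sigma_iq_\sigma>0\}$. Every step keeps at least half of each mass, so (7) holds at the end.

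We claim that every ellipsoid $\{q\le0\}$, where $0\ne q\in\mathcal Q$, contains some $Y_i$ or is disjoint from some $Y_i$. Otherwise, for each $i$, some convex combination $\ell_i$ of the evaluations at two points of $Y_i$ satisfies $\ell_i(q)=0$. These $d$ linear functionals on the $d$-dimensional space $\mathcal Q$ vanish at $q\neq0$, so $\sum_ic_i\ell_i=0$ with the $c_i$ not all zero. Choose $\sigma$ with $\sigma_ic_i\ge0$ for all $i$. Then (7) gives $\sum_ic_i\ell_i(q_\sigma)>0$, a contradiction.

Group the ellipsoids by such an index $i$ and by whether they contain or miss $Y_i$. With the single set $D_1=D\setminus Y_i$, this gives S2) for $N=2d$ and $\theta^2=1-2^{-2^d}$.

*Case (b).* Let $P(D)>0$. In each coordinate direction, cut $\mathbb R^k$ into $4k$ slabs that carry equal parts of $P(D)$. Group the hyperrectangles according to the slabs in which their $2k$ faces lie. The members of a group agree outside these closed slabs, which together carry at most half of $P(D)$. Taking for $D_1$ the part of $D$ in these slabs gives S2) for $N=(4k)^{2k}$ and $\theta^2=1/2$.

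*Case (c).* We first show that, for every non-empty compact convex $A\subset\mathbb R^2$ and every $\delta>0$, there are finitely many open rectangles $R_j$, in arbitrary position, with
$$\partial A\subset\bigcup_jR_j\qquad\text{and}\qquad\sum_j\sqrt{V(R_j)}\le\delta.\tag{8}$$
For a point or a segment, one rectangle suffices. Otherwise $\partial A$ is a closed curve of finite length $L$, whose forward tangent turns monotonically through the angle $2\pi$. Given $m$, cut it into at most $2m$ arcs of length at most $L/m$, inside each of which the tangent turns by at most $2\pi/m$. Such an arc extends at most $L/m$ along one of its tangents and at most $2\pi L/m^2$ across it. So it lies in an open rectangle of area $O(m^{-3})$. The sum in (8) is then $O(m^{-1/2})$, which proves (8).

Let $f\le b$, and define
$$s(D)=\inf\big\{\sqrt{bV(\Pi)}:\ \Pi\supset D\text{ is a parallelogram}\big\}.$$
Then S1) holds. For each non-empty compact convex subset $F$ of $I=[0,1]^2$, let $G_F\supset\partial F$ be a union of rectangles as in (8), with $\delta=1/4$. By (1) and Blaschke's theorem, there are finitely many such subsets $F_1,\dots,F_{N-1}$ such that every non-empty compact convex $F\subset I$ satisfies $F\triangle F_i\subset G_{F_i}$ for some $i$.

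Given $D$ with $s(D)>0$, choose an affine bijection $\Phi$ with $D\subset\Phi(I)$ and $\sqrt{bV(\Phi(I))}\le2s(D)$. The sets $A\in\mathcal A$ that miss $\Phi(I)$ form one subclass, which needs no $D_j$. Group the others by an index $i$ that belongs to $F=\Phi^{-1}(A)\cap I$. All members of the $i$-th group agree with $\Phi(F_i)$ on $D\setminus\Phi(G_{F_i})$. Write $G_{F_i}=\bigcup_jR_j$, and partition $D\cap\Phi(G_{F_i})$ into Borel sets $D_j\subset\Phi(R_j)$. Then
$$\sum_js(D_j)\le\sqrt{bV(\Phi(I))}\,\sum_j\sqrt{V(R_j)}\le\tfrac12s(D).$$
This is S2) with $\theta=1/2$.

For (ii), take $G=\bigcup_jR_j$ from (8) and partition it into Borel sets $D_j\subset R_j$. Theorem 1 gives $\mathbb EM_n(G)\le\sum_j\mathbb EM_n(D_j)\le2(1+\sqrt N)\sqrt b\,\delta$, and $\delta$ is arbitrary. □

We next record how minimality is used. For any minimizer $A_n$ and any open $\mathcal U\subset\mathcal A$ that contains it,
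$$\inf_{A\in\mathcal U}\alpha_n(A)\ \le\ \sqrt n\,(p_n-P(A_n))\ \le\ \sup_{A\in\mathcal U}\alpha_n(A).\tag{9}$$
The upper bound holds because $p_n\le P_n(A_n)$. For $\lambda<1$ the set $A_n^\lambda$ has smaller volume than $A_n$, so $P_n(A_n^\lambda)<p_n$. That is, $\alpha_n(A_n^\lambda)<\sqrt n\,(p_n-P(A_n^\lambda))$. Letting $\lambda\uparrow1$ gives the lower bound.

**Lemma 4.2** *Under the assumptions of Theorem 2, let $\mathcal U$ be a neighbourhood of $A_{t_0}$ in $\mathcal A$. Outside an event of probability $O(1/n)$, all minimizers belong to $\mathcal U$.*

**Proof** Put $\Delta_n=\sup_{A\in\mathcal A}|P_n(A)-P(A)|$. For every ball $B$,
$$\Delta_n\le P(B^c)+n^{-1/2}\big(M_n(B)+|\alpha_n(B)|\big).$$
Taking $B$ large and applying Lemma 4.1(i) and Chebyshev's inequality, we get $\mathbb P\{\Delta_n>\eta\}=O(1/n)$ for every $\eta>0$. So it suffices to find $\eta>0$ such that, for large $n$, all minimizers lie in $\mathcal U$ whenever $\Delta_n\le\eta$.

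Suppose that there is no such $\eta$. Then, along a sequence $n\to\infty$, there are realizations of the sample with $\Delta_n\to0$ and with minimizers $A_n\notin\mathcal U$. The rest of the argument is deterministic. By (9), applied to the whole class, $|P(A_n)-p_n|\le\Delta_n$, so $P(A_n)\to t_0$.

Let $\lambda>1$. The connected set $S$ meets both $A_{t_0}$ and its complement, so it meets $\partial A_{t_0}$. Hence $S\cap(A_{t_0}^\lambda\setminus A_{t_0})$ has non-empty interior, and $P(A_{t_0}^\lambda)>t_0$. Eventually, therefore, $P_n(A_{t_0}^\lambda)\ge p_n$ and $V(A_n)\le\lambda^kV(A_{t_0})$. It follows that $\limsup V(A_n)\le V(A_{t_0})$.

Take a closed ball $B$ with $P(B^c)<t_0$. By Blaschke's theorem, $A_n\cap B$ converges along a subsequence. The limit has probability at least $t_0-P(B^c)>0$, so it has interior points. By (1), these $A_n$ eventually contain a fixed ball. Being convex and of bounded volume, they are uniformly bounded.

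A further subsequence thus converges to a convex set $A^*$ with non-empty interior. We have $A^*\in\mathcal A$: in cases (a) and (b), choose the subsequence so that the centres and semi-axes converge. By continuity, $P(A^*)=t_0$ and $V(A^*)\le V(A_{t_0})$. Uniqueness forces $A^*=A_{t_0}$, which contradicts $A_n\notin\mathcal U$. □

**Proof of Theorem 2** Let $\varepsilon>0$, and take $G\supset\partial A_{t_0}$ from Lemma 4.1(ii). By (1), $A_{t_0}$ has an open neighbourhood $\mathcal U\subset\mathcal A$ whose members agree with $A_{t_0}$ outside $G$. For $A\in\mathcal U$,
$$|\alpha_n(A)-\alpha_n(A_{t_0})|=|\alpha_n(A\cap G)-\alpha_n(A_{t_0}\cap G)|\le2M_n(G).$$
By (9), it follows that $|T_n-\alpha_n(A_{t_0})|\le2M_n(G)$ whenever $A_n\in\mathcal U$. In any case, $|T_n-\alpha_n(A_{t_0})|\le2\sqrt n$. Lemma 4.2 now gives
$$\mathbb E\,|T_n-\alpha_n(A_{t_0})|\le2\varepsilon+2\sqrt n\cdot O(1/n),$$
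and (2) follows.

Since $nP_n(A_{t_0})$ is binomial with parameters $n$ and $t_0$, the central limit theorem and (2) give (3). The event in (4) is $\{T_n\le C\}$, so (3) gives (4). Finally, $\mathbb E\alpha_n(A_{t_0})=0$, so (2) gives $\mathbb ET_n\to0$, which is (5). □
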